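# Characterizing language identification in terms of 1–1 computable numberings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds, Kinber, and Wiehagen characterized the identifiable collections of computable functions by means of 1–1 computable numberings with a discrimination function. For identification of recursively enumerable languages from positive data, Jain and Sharma obtained a partial analogue, in which the numbering is 1–1 only on the infinite languages.

This paper gives the full analogue. A collection of languages is identifiable in the limit exactly when it is contained in a 1–1 computable numbering with a discrimination function. This function can be chosen to leave one candidate index for each infinite language of the numbering, and at most two for each finite language. The bound two is optimal: a single candidate for every language characterizes conservative identification.

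The same discrimination condition also captures more liberal criteria. Allowing at most $b$ indices per language gives exactly vacillatory identification with $b$ final grammars. Allowing any number of indices gives exactly behaviorally correct identification.

## 1 Introduction

In Gold's model of learning [10], a machine reads a listing of the elements of a recursively enumerable (r.e.) language and keeps proposing grammars. It identifies the language in the limit if, on every listing, its proposals settle on one correct grammar. A basic problem is to describe the identifiable collections of languages without reference to learning machines.

For computable functions, such a description was found by Freivalds, Kinber, and Wiehagen [7]. A collection of functions is identifiable exactly when it is contained in a 1–1 computable numbering $\psi$ that has a recursive *discrimination function* $d$. This means that each function of the collection agrees with $\psi_i$ on the first $d(i)$ arguments for only finitely many $i$.

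Jain and Sharma [14] took up the corresponding problem for languages and gave what they describe as a partial answer. In their *effectively subdiscrete* numberings an infinite language has at most one index, but a finite language may have any finite number of indices. Their discrimination function narrows the search for a grammar to a finite set of candidates, with no bound on its size.

We solve the problem in full. Suppose that from each index $i$ of a numbering one can compute a finite subset of the $i$-th language, called its *sample*. Two indices are *confusable* if the sample of each lies in the language of the other. The numbering is *effectively discrete* if the samples can be chosen so that each index is confusable with only finitely many indices of other languages. Our results are as follows.

(a) A collection is identifiable in the limit exactly when it is contained in a 1–1 effectively discrete numbering. The candidates can be reduced to one for every infinite language of the numbering, and to at most two for every finite language (Theorem 1).

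(b) A collection is identifiable with at most $b$ final grammars exactly when it is contained in an effectively discrete numbering with at most $b$ indices per language (Theorem 2). It is behaviorally correctly identifiable exactly when it is contained in some effectively discrete numbering (Theorem 3).

(c) One candidate for every language is attainable exactly for the conservatively identifiable collections (Theorem 4). For identification with $b$ final grammars, $b+1$ candidates always suffice and are sometimes necessary (Theorem 5).

The closest result since [14] is that of Jain and Stephan [15]: every identifiable collection can be identified using the indices of some 1–1 numbering of all r.e. languages. That theorem supplies a hypothesis space for a learner, but no discrimination function. Indeed, a 1–1 numbering of all r.e. languages cannot be effectively discrete, since by (a) the languages of a 1–1 effectively discrete numbering form an identifiable collection.

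Angluin [1] characterized the identifiable indexed families of recursive languages, and de Jongh and Kanazawa [6] did so for indexed families of r.e. languages. A characterization by standardizing operations appears in [12]. The work on prudence of Fulk [9], Kurtz and Royer [18], and Jain and Sharma [13] embeds learnable collections in learnable r.e. collections, without requiring the numbering to be 1–1. Mutual inclusion of samples is a familiar condition in learning from good examples [19, 11] and in non-clashing teaching [16]; see [20] for a recent use of non-clashing sets in language generation.

Our main construction takes from [14] the idea of working with the least locking sequence, together with evidence against the smaller sequences. Abandoning an index and starting again on a fresh one goes back to Friedberg [8]. The new step is to forbid confusion between indices at every stage, and to supply the missing finite languages from inside the abandoned indices.

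Sections 2 and 3 fix notation and background. Section 4 proves the main characterization, Section 5 treats the other criteria, and Section 6 shows that the bounds are optimal.

## 2 Notation

We follow [22] for recursion theory. Let $N=\{0,1,2,\ldots\}$, $N^+=N-\{0\}$ and $N_m=\{0,\ldots,m\}$. Proper inclusion is written $\subset$, the finite set with canonical index $x$ is $D_x$, and $\langle\cdot,\cdot,\cdot\rangle$ is a computable bijection from $N^3$ to $N$. Finite sets are given to algorithms by canonical index. We put $\max(\emptyset)=0$.

An *initial part* of a set $X$ is a set of the form $X\cap N_m$. Thus a finite set $S$ is an initial part of $X$ iff $S=X\cap N_{\max(S)}$.

A *numbering* is a partial computable function $\psi$ of two arguments. The domain of $\lambda x.\psi(i,x)$ is $W_i^\psi$, and $\mathcal C_\psi=\{W_i^\psi\mid i\in N\}$. We write $W^\psi_{i,s}$ for the finite set enumerated into $W_i^\psi$ within $s$ steps, with $W^\psi_{i,0}=\emptyset$. The superscript is omitted for a fixed acceptable numbering, whose indices are called *grammars*. Every uniformly r.e. sequence of sets has the form $(W_i^\psi)_{i\in N}$.

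The letter $b$ ranges over $N^+\cup\{*\}$. "At most $*$" means "finitely many", and $*+1=*$. A numbering $\psi$ has *multiplicity at most $b$* if every language equals $W_i^\psi$ for at most $b$ indices $i$. It is *1–1* if it has multiplicity at most $1$.

## 3 Preliminaries

The letters $\sigma,\tau$ denote finite sequences over $N\cup\{\#\}$, and a *text* $T$ is an infinite such sequence. The set of numbers occurring in a sequence is its *content*. A text is *for* $L$ if its content is $L$, and $\sigma$ is *from* $X$ if $\mathrm{content}(\sigma)\subseteq X$. We write $|\sigma|$ for the length of $\sigma$, $T[n]$ and $\sigma[n]$ for initial segments of length $n$, and $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. A *learning machine* $\mathbf M$ is a total computable map from finite sequences to $N$.

**Definition 1** Let $L$ be an r.e. language.

(a) [4] $\mathbf M$ $\mathbf{TxtFex}_b$-*identifies* $L$ if, for each text $T$ for $L$, there is a set of at most $b$ grammars for $L$ that contains $\mathbf M(T[n])$ for almost all $n$.

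(b) [10] $\mathbf{TxtEx}$-*identification* is $\mathbf{TxtFex}_1$-identification.

(c) [5, 21] $\mathbf M$ $\mathbf{TxtBc}$-*identifies* $L$ if, for each text $T$ for $L$, $W_{\mathbf M(T[n])}=L$ for almost all $n$.

The name of a criterion also denotes the class of collections $\mathcal L$ whose members are all identified, in that sense, by a single machine. Case [4] proved that
$$\mathbf{TxtFex}_b\subset\mathbf{TxtFex}_{b+1}\quad\text{for all } b\in N^+.\tag{1}$$

We need locking sequences in a form that covers vacillation.

**Definition 2** Fix $\mathbf M$ and $b$. A *lock* is a pair $p=(\sigma,P)$, where $P$ has at most $b$ elements and $\mathbf M(\sigma)\in P$. Put $\mathrm{content}(p)=\mathrm{content}(\sigma)$.

(a) A set $X$ *breaks* $p$ if $\mathbf M(\tau)\notin P$ for some $\tau\supseteq\sigma$ from $X$. It breaks $p$ *by stage $s$* if there is such a $\tau$ with $|\tau|\le s$.

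(b) The lock $p$ *holds on* $X$ if $\mathrm{content}(p)\subseteq X$ and $X$ does not break $p$.

For finite $X$, breaking by stage $s$ is decidable. We list the locks effectively and without repetition, and write $q<p$ if $q$ comes before $p$. The following is a form of the locking lemma of Blum and Blum [2] and Case [4].

**Lemma 1** *Suppose $\mathbf M$ $\mathbf{TxtFex}_b$-identifies $L$. Then some lock holds on $L$. If $(\sigma,P)$ holds on $L$, then $P$ contains a grammar for $L$.*

PROOF. For the second assertion, extend $\sigma$ to a text for $L$.

For the first, let $P(\sigma)$ consist of the $b$ distinct conjectures made most recently by $\mathbf M$ while reading $\sigma$. If there are fewer than $b$, or if $b=*$, take all of them. Then $(\sigma,P(\sigma))$ is a lock. Suppose no lock holds on $L$. Build a text $T$ for $L$ by alternating two operations: extend the current $\sigma$ to some $\tau$ from $L$ with $\mathbf M(\tau)\notin P(\sigma)$, and append the next term of a fixed text for $L$.

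Let $Q$ be the set of conjectures made infinitely often on $T$. It has at most $b$ elements and contains $\mathbf M(T[n])$ for almost all $n$. Hence $Q\subseteq P(T[n])$ for almost all $n$. By construction, $\mathbf M(T[n])\notin Q$ for infinitely many $n$, a contradiction. ∎

## 4 A Characterization of TxtEx

**Definition 3** Let $\psi$ be a numbering and $d$ a recursive function. The *sample* of an index $i$ is $S_i=D_{d(i)}$.

(a) Indices $i$ and $j$ are *confusable* if $S_i\subseteq W_j^\psi$ and $S_j\subseteq W_i^\psi$.

(b) For a language $L$ and a finite set $Z\subseteq L$, the set of *candidates* is
$$\mathrm{cand}(Z,L)=\{j\mid S_j\subseteq L\ \wedge\ Z\subseteq W_j^\psi\}.$$

The candidates are the indices whose samples will appear in a text for $L$ and whose languages account for the data $Z$. Enlarging $Z$ can only remove candidates. The indices confusable with $i$ are the members of $\mathrm{cand}(S_i,W_i^\psi)$.

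**Definition 4** A recursive function $d$ is a *discrimination function* for $\psi$ if, for every $i$:

1. $S_i\subseteq W_i^\psi$;
2. $i$ is confusable with only finitely many $j$ such that $W_j^\psi\ne W_i^\psi$.

A numbering is *effectively discrete* if it has a discrimination function.

**Definition 5** $\mathbf{Ed}$ is the class of all $\mathcal L$ such that $\mathcal L\subseteq\mathcal C_\psi$ for some effectively discrete $\psi$. The class $\mathbf{Ed}_b$ is obtained by also requiring $\psi$ to have multiplicity at most $b$.

**Theorem 1** $\mathbf{TxtEx}=\mathbf{Ed}_1$. *Moreover, for each $\mathcal L\in\mathbf{TxtEx}$ there are a 1–1 numbering $\psi$ with $\mathcal L\subseteq\mathcal C_\psi$ and a discrimination function for $\psi$ such that, for every $i$ and $L=W_i^\psi$:*

*(a) $S_i$ is an initial part of $L$;*

*(b) if $L$ is infinite, then $\mathrm{cand}(S_i,L)=\{i\}$;*

*(c) if $L$ is finite, then $\mathrm{cand}(L,L)$ has at most two elements.*

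*Remark:* This numbering is effectively subdiscrete for the whole of $\mathcal C_\psi$, in the sense of [14, Definition 7]. Part (a) gives clause 5a of that definition. For clause 5b, take $n_L\in L$ with $S_i\subseteq N_{n_L}$ if $L$ is infinite, and $n_L=\max(L)$ if $L$ is finite and nonempty. The indices counted in 5b all lie in $\mathrm{cand}(L\cap N_{n_L},L)$. So the "finitely many" of clause 4, on indices of a finite language, improves to at most one, and the "finitely many" of clause 5b improves to at most two.

The two directions of the theorem are proved as lemmas, in a generality that also serves later sections. The first lemma turns samples into a learner. Its way of comparing indices is adapted from [14].

**Lemma 2** *For every numbering $\psi$ and recursive $d$ there is a machine $\mathbf M_{\psi,d}$ with the following property. Suppose that $S_k\subseteq W_k^\psi=L$, that $Z\subseteq L$ is finite, and that only finitely many $j\in\mathrm{cand}(Z,L)$ have $W_j^\psi\ne L$. Then $\mathbf M_{\psi,d}$ $\mathbf{TxtBc}$-identifies $L$. If, in addition, at most $b$ indices $j$ satisfy $S_j\subseteq W_j^\psi=L$, then it $\mathbf{TxtFex}_b$-identifies $L$.*

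PROOF. Let $c$ be recursive with $W_{c(j)}=W_j^\psi$ for all $j$.

**Definition of $\mathbf M_{\psi,d}(\sigma)$**, where $n=|\sigma|$

1. Call $j$ *eligible* if $j\le n$ and $S_j\subseteq\mathrm{content}(\sigma)$.
2. The *score* of $j$ is the largest $m\le n$ such that $\mathrm{content}(\sigma[m])\subseteq W^\psi_{j,n}$ and $W^\psi_{j,m}\subseteq\mathrm{content}(\sigma)$.
3. Output $c(j)$ for the least eligible $j$ of highest score. If no index is eligible, output a grammar for $\emptyset$.

**End of definition**

Let $T$ be a text for $L$. The index $k$ is eventually eligible on $T[n]$, and its score tends to infinity with $n$. Hence so does the score of the selected index. For large $n$, the selected index therefore belongs to $\mathrm{cand}(Z,L)$.

The score of a fixed $j$ with $W_j^\psi\ne L$ is bounded. An element of $L-W_j^\psi$ bounds it through the first inclusion in Step 2, and an element of $W_j^\psi-L$ bounds it through the second. Only finitely many such $j$ are candidates. So for large $n$ the selected index $j$ satisfies $S_j\subseteq W_j^\psi=L$. Both assertions follow. ∎

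**Lemma 3** *Let $\mathcal L\in\mathbf{TxtFex}_b$. There are a numbering $\psi$ of multiplicity at most $b$ with $\mathcal L\subseteq\mathcal C_\psi$, and a recursive $d$, such that for every $i$ and $L=W_i^\psi$:*

*(a) $S_i$ is an initial part of $L$, and $i$ is confusable with only finitely many indices;*

*(b) if $L$ is infinite, then $\mathrm{cand}(Z,L)$ has at most $b$ elements for some finite $Z\subseteq L$, and for $b=1$ one may take $Z=S_i$;*

*(c) if $L$ is finite, then $\mathrm{cand}(L,L)$ has at most $b+1$ elements.*

PROOF. Let $\mathbf M$ $\mathbf{TxtFex}_b$-identify $\mathcal L$. Modify $\mathbf M$ so that, when its input contains at most one distinct number, it outputs a canonical grammar for the content of the input. We may then assume that $\mathcal L$ contains all sets with at most one element.

A *task* is a pair $w=(p,e)$, where $p=(\sigma,P)$ is a lock and $e\in P$. Each lock has at most $b$ tasks. Fix an effective list of the tasks without repetition.

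The task $(p,e)$ tries to copy $W_e$, and for this purpose it opens *records*. A record has a fixed finite *sample* $S$ and a growing *body* $A\supseteq S$, and is written $(S,A)$. Its lock is the lock of its task. A task has at most one open record at a time. Once a record is *closed*, its body never changes again. Two pairs $(S,A)$ and $(S',A')$ *clash* if $S\subseteq A'$ and $S'\subseteq A$.

The idea is to close a record rather than let it take part in a forbidden clash. We shall see that every infinite language of $\mathcal L$ is nevertheless copied completely. A finite language may fail to be copied, but then it lies between the sample and the body of a closed record, where it can safely be given an index of its own.

**Construction of the records**

At stage $s$, the first $s$ tasks take turns, one after another. In the turn of $w=(p,e)$, let $X=W_{e,s}$. A set $S$ is *admissible* at a given moment of this turn if:

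- (A1) $S$ is an initial part of $X$, and $\mathrm{content}(p)\subseteq S$;
- (A2) $X$ does not break $p$ by stage $s$;
- (A3) $S$ breaks by stage $s$ every lock $q<p$ with $\mathrm{content}(q)\subseteq X$;
- (A4) $(S,X)$ clashes with no closed record of $w$, and with no record whose lock differs from $p$.

The turn consists of two steps.

1. Suppose $w$ has an open record $(S,A)$. If $S$ is admissible, replace $A$ by $X$. Otherwise close the record.
2. If $w$ now has no open record and some set is admissible, open the record $(S,X)$, where $S$ is the smallest admissible set.

**End of construction**

*Remark:* The finite set $X$ has finitely many initial parts, and they form a chain. So each turn is well defined and effective. The bodies of the successive records of $w$ form an increasing chain of subsets of $W_e$. Unless a particular moment is under discussion, the body of a record means the union of its values over all stages.

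**Claim 1** *(a) Let $(S,A)$ be a record with lock $p$. Then $S$ is an initial part of $A$, $\mathrm{content}(p)\subseteq S$, and $S$ breaks every $q<p$ with $\mathrm{content}(q)\subseteq A$.*

*(b) If two distinct records clash, then they belong to different tasks with the same lock. In particular, the records of one task have distinct samples.*

PROOF. Conditions (A1) and (A3) hold for every value taken by the body, and (a) follows. Since samples are finite, a clash first appears at some moment when one of the two records is opened or enlarged. All other records of the acting task are then closed, so (A4) gives (b). □

Call the task $(p,e)$ *nice* if $p$ is the least lock that holds on $W_e$. By Lemma 1, each $L\in\mathcal L$ equals $W_e$ for some nice task $(p,e)$.

**Claim 2** *A task that is not nice has finitely many records, and all of them are eventually closed.*

PROOF. Let the task be $(p,e)$. Either $\mathrm{content}(p)\not\subseteq W_e$, or $W_e$ breaks $p$, or some $q<p$ holds on $W_e$. Accordingly (A1), (A2) or (A3) fails for every $S$ at all large stages. □

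**Claim 3** *Let $w=(p,e)$ be nice and let $L=W_e$. Then $w$ has finitely many records. Moreover, either $L$ is the body of a record, or $S\subseteq L\subseteq A$ for some closed record $(S,A)$.*

PROOF. Choose a finite $Z_0\subseteq L$ that contains $\mathrm{content}(p)$ and breaks every $q<p$ with $\mathrm{content}(q)\subseteq L$. Call a record $(S,A)$ an *obstacle* if its lock differs from $p$, $S\subseteq L$, and $Z_0\subseteq A$.

Let $(S,A)$ be an obstacle belonging to the task $(q,e')$. If $p<q$, then $S$ breaks $p$ by Claim 1(a). This is impossible, since $S\subseteq L$. Hence $q<p$. As $\mathrm{content}(q)\subseteq S\subseteq L$, the set $Z_0$ breaks $q$. As $Z_0\subseteq A\subseteq W_{e'}$, the task $(q,e')$ is not nice. Only finitely many tasks have a lock below $p$. By Claim 2, there are therefore finitely many obstacles, and all of them are eventually closed.

*Case 1: $L$ is finite.*

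The records of $w$ have distinct samples contained in $L$, so there are finitely many. Consider a stage so large that $X=L$ and that $L$ satisfies (A1)–(A3). If $w$ has an open record at the end of its turn, the body of that record is $L$. Otherwise $L$ violates (A4). Then $(L,L)$ clashes with a closed record of $w$ or with an obstacle. In either event, $S\subseteq L\subseteq A$ for a record $(S,A)$ that is eventually closed.

*Case 2: $L$ is infinite.*

Choose $m$ so that $Z=L\cap N_m$ contains $Z_0$ and is not contained in the body of any obstacle. Choose $s_0$ so large that $w$ takes turns from stage $s_0$ on, that $Z\subseteq W_{e,s_0}$, and that $Z$ breaks by stage $s_0$ every $q<p$ with $\mathrm{content}(q)\subseteq L$. From stage $s_0$ on, the following holds throughout the turns of $w$.

(†) An initial part $S$ of $X$ with $Z\subseteq S$ is admissible iff it is not contained in the body of a closed record of $w$.

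Indeed, such an $S$ satisfies (A1)–(A3). A record with another lock that clashed with $(S,X)$ would be an obstacle whose body contains $Z$, and there is none. A closed record of $w$ has its sample inside $X$, so it clashes with $(S,X)$ exactly when its body contains $S$.

Suppose $w$ has infinitely many records, so that each is eventually closed. Their samples are distinct. Hence from some stage $s_1\ge s_0$ on, every newly opened record of $w$ has a sample with an element above $m$, and such a sample contains $Z$.

Let $(S,A)$ be one of these later records, let $r=\max(S)$, and consider the turn in which it is closed. Since $S$ was admissible when the record was opened, it is not contained in the body of an earlier record of $w$. By (†), the reason for closing must be that $S$ is no longer an initial part of $X$. Thus
$$S'=X\cap N_r\ \supset\ S=A\cap N_r .$$
So $S'$ is not contained in $A$, nor in any earlier body of $w$. By (†), $S'$ is admissible in Step 2. The next record is therefore opened at once, with a sample contained in $N_r$. By induction, all subsequent samples of $w$ are contained in $N_r$. This contradicts their distinctness.

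So $w$ has finitely many records. If all were eventually closed, then at a large stage $X$ would be contained in none of their bodies. By (†), $X$ would be admissible and another record would be opened. Hence the last record stays open forever, and its body is $L$. □

We now define $\psi$ and $d$. Call a set $F$ *spare* if $S\subseteq F\subset A$ for some closed record $(S,A)$, and call the first such record found the *host* of $F$. Every record is its own host. The records and the spare sets can be enumerated effectively. Assign them the indices $0,1,2,\ldots$ without repetition.

- The index $i$ of a record $(S,A)$ has $S_i=S$ and $W_i^\psi=A$.
- The index $i$ of a spare set $F$ has $S_i=W_i^\psi=F$.

By Claim 3, every language of $\mathcal L$ receives an index. Since $\mathcal L$ is infinite, every number is used as an index. Thus $\psi$ is a numbering and $d$ is recursive.

**Claim 4** *$\psi$ and $d$ satisfy (a), (b) and (c), and $\psi$ has multiplicity at most $b$.*

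PROOF. Let $L=W_i^\psi$. By Claim 1(a) and the definition of $d$, $S_i$ is an initial part of $L$.

Passing from an index to its host can only shrink the sample and enlarge the language. Hence confusable indices have hosts that coincide or clash. By Claim 1(b), these hosts have the same lock. By Claims 2 and 3 each lock has finitely many records, and each record hosts finitely many spare sets. This proves (a).

Suppose $L$ is infinite. By (a), there is a finite $Z$ with $S_i\subseteq Z\subseteq L$ that is contained in none of the finite sets $W_j^\psi$ with $j\in\mathrm{cand}(S_i,L)$. Every member of $\mathrm{cand}(Z,L)$ is then the index of a record that is never closed and has the same lock as the record of $i$. Each task has at most one such record. So $\mathrm{cand}(Z,L)$ has at most $b$ elements, and it contains every index of $L$. If $b=1$, distinct records never clash, and the record of $i$ hosts no spare set. Then $\mathrm{cand}(S_i,L)=\{i\}$. This proves (b).

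Suppose $L$ is finite. The records with indices in $\mathrm{cand}(L,L)$ clash pairwise, so there are at most $b$ of them. The only spare set that can have its index in $\mathrm{cand}(L,L)$ is $L$ itself. This proves (c). All indices of $L$ lie in $\mathrm{cand}(L,L)$. If $L$ is spare, then its host is one of the records just counted, and the body of that host is not $L$. So $L$ has at most $b$ indices, whether or not it is spare. □

This proves Lemma 3. ∎

PROOF OF THEOREM 1. Lemma 3 with $b=1$ gives $\mathbf{TxtEx}\subseteq\mathbf{Ed}_1$, together with (a)–(c). Conversely, let $\psi$ be 1–1 with discrimination function $d$. Lemma 2 with $Z=S_k$ shows that $\mathbf M_{\psi,d}$ $\mathbf{TxtEx}$-identifies $W_k^\psi$ for every $k$. ∎

## 5 Characterizations of TxtFex and TxtBc

We now keep the discrimination condition fixed and relax only the multiplicity of the numbering.

### 5.1 Characterization of TxtFex

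**Theorem 2** $\mathbf{TxtFex}_b=\mathbf{Ed}_b$ *for every* $b\in N^+\cup\{*\}$.

PROOF. Lemma 3 gives the inclusion from left to right. For the converse, apply Lemma 2 with $Z=S_k$ to each index $k$ of an effectively discrete numbering of multiplicity at most $b$. ∎

### 5.2 Characterization of TxtBc

A behaviorally correct learner may change its grammar forever, so a change of grammar no longer shows that a sequence fails to lock. A different construction is needed.

**Theorem 3** $\mathbf{TxtBc}=\mathbf{Ed}$.

PROOF. Lemma 2 with $Z=S_k$ gives $\mathbf{Ed}\subseteq\mathbf{TxtBc}$. For the converse, let $\mathbf M$ $\mathbf{TxtBc}$-identify $\mathcal L$. In this proof $D,E,F,G,H$ range over finite sets. We first remove the dependence of $\mathbf M$ on the order of its data. We then build a family $U_F$ that covers the infinite languages of $\mathcal L$, and finally insert the finite languages.

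The first claim is a form of the known fact that behaviorally correct learners can be made rearrangement independent [3]. We include the argument.

**Claim 5** *There are uniformly r.e. sets $V(E,t)$ with the following property. For each $L\in\mathcal L$ there are a finite $Z\subseteq L$ and a number $t_0$ such that $V(E,t)=L$ whenever $Z\subseteq E\subseteq L$ and $t\ge t_0$.*

PROOF. Order the finite sequences by their codes. Let $\mathrm{Seq}(E,t)$ be the finite set of sequences from $E$ of length at most $t$. Put $x\in V(E,t)$ iff there is a $\sigma\in\mathrm{Seq}(E,t)$ such that:

(i) $x\in W_{\mathbf M(\tau)}$ for every extension $\tau\in\mathrm{Seq}(E,t)$ of $\sigma$;

(ii) every $\sigma'<\sigma$ in $\mathrm{Seq}(E,t)$ has an extension $\tau\in\mathrm{Seq}(E,t)$ with $x\in W_{\mathbf M(\tau)}$.

Let $L\in\mathcal L$. There is a $\sigma_0$ from $L$ such that $W_{\mathbf M(\tau)}=L$ for all $\tau\supseteq\sigma_0$ from $L$. Otherwise one could build a text for $L$ with infinitely many wrong conjectures. Each $\sigma\le\sigma_0$ from $L$ has an extension $\sigma^+$ from $L$ with $W_{\mathbf M(\sigma^+)}=L$. Choose $Z\subseteq L$ and $t_0$ so that all these $\sigma^+$ lie in $\mathrm{Seq}(Z,t_0)$.

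Let $Z\subseteq E\subseteq L$ and $t\ge t_0$. If $x\in L$, then $\sigma_0$ witnesses $x\in V(E,t)$. Conversely, let $\sigma$ witness $x\in V(E,t)$. If $\sigma\le\sigma_0$, then (i) with $\tau=\sigma^+$ gives $x\in L$. If $\sigma>\sigma_0$, then (ii) with $\sigma'=\sigma_0$ gives $x\in L$. □

Let $L_D=V(D,\mathrm{card}(D))$, and let $L_{D,s}$ be the part of it enumerated within $s$ steps. Call $D$ *sound* if $D$ is an initial part of $L_D$, and $V(E,t)=L_D$ whenever $D\subseteq E\subseteq L_D$ and $t\ge\mathrm{card}(D)$. Soundness is a $\Pi^0_2$ property. So there is a recursive predicate $Q$ such that $D$ is sound iff $Q(D,s)$ holds for infinitely many $s$.

**Definition of $B_D$**

$B_D$ is the union of $D$ and all sets $L_{D,s}$ for which:

1. $Q(D,s)$ holds;
2. $D$ is an initial part of $L_{D,s}$;
3. $L_{D,s}\subseteq V(E,\mathrm{card}(E))$ for every $E$ with $D\subseteq E\subseteq L_{D,s}$.

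**End of definition**

These conditions are r.e., so the sets $B_D$ are uniformly r.e.

**Claim 6** *(a) $D$ is an initial part of $B_D$.*

*(b) If $D$ is sound, then $B_D=L_D$. Otherwise $B_D$ is finite.*

*(c) If $B_D$ is infinite, $D'\subseteq B_D$ and $D\subseteq B_{D'}$, then $B_{D'}\subseteq B_D$.*

PROOF. Condition 2 gives (a). If $D$ is sound, conditions 2 and 3 hold for all large $s$, and condition 1 holds infinitely often. If $D$ is not sound, condition 1 holds only finitely often. This gives (b).

In (c), $D$ is sound and $B_D=L_D$. Let $E=D\cup D'$. Soundness gives $V(E,\mathrm{card}(E))=B_D$. Let $x\in B_{D'}-D'$. The sets $L_{D',s}$ that contribute to $B_{D'}$ form a chain and contain $D'$, so one of them contains $E\cup\{x\}$. Condition 3 for $D'$ gives $x\in V(E,\mathrm{card}(E))=B_D$. Since also $D'\subseteq B_D$, (c) follows. □

Define the uniformly r.e. sets
$$U_F=\bigcup\{B_D\mid D\subseteq F\subseteq B_D\}.$$
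Taking $D=F$ shows that $F\subseteq U_F$. Call $D$ a *base* of $F$ if $D\subseteq F\subseteq B_D$ and $B_D$ is infinite. Thus $U_F$ is infinite iff $F$ has a base. Say that $F$ and $G$ are *linked* if $F\subseteq U_G$ and $G\subseteq U_F$.

**Claim 7** *(a) If $D$ is a base of $F$, then $U_F=B_D$.*

*(b) If $F$ and $G$ are linked and $U_F$, $U_G$ are both infinite, then $U_F=U_G$.*

*(c) Each $F$ is linked with only finitely many $G$ such that $U_G$ is finite.*

*(d) Each infinite $L\in\mathcal L$ equals some $U_D$. For each finite $F\in\mathcal L$, the set $U_F$ is finite.*

PROOF. (a) If $D'\subseteq F\subseteq B_{D'}$, then $D'\subseteq B_D$ and $D\subseteq B_{D'}$. By Claim 6(c), $B_{D'}\subseteq B_D$.

(b) Let $D$ and $D'$ be bases of $F$ and $G$. By (a), $D\subseteq B_{D'}$ and $D'\subseteq B_D$. Apply Claim 6(c) in both directions.

(c) This is clear if $U_F$ is finite, since $G\subseteq U_F$. Otherwise let $D$ be a base of $F$, and let $G$ be linked with $F$, with $U_G$ finite. Then $G\subseteq B_D$, but $D$ is not a base of $G$. So there is an $x\in D-G$.

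Since $x\in F\subseteq U_G$, there is a $D'$ with $D'\subseteq G\subseteq B_{D'}$ and $x\in B_{D'}$. The set $B_{D'}\subseteq U_G$ is finite. Its initial part $D'$ omits $x$, so $D'\subseteq N_x\subseteq N_{\max(D)}$. Thus $G$ is a subset of one of the finitely many finite sets $B_{D'}$ with $D'\subseteq N_{\max(D)}$.

(d) Let $L\in\mathcal L$ be infinite. By Claim 5, every sufficiently large initial part $D$ of $L$ is sound, with $L_D=L$. Then $U_D=B_D=L$.

Let $F\in\mathcal L$ be finite. By Claim 5, $V(F,t)=F$ for large $t$. A base $D$ of $F$ would be sound, so $V(F,t)$ would equal the infinite set $B_D$ for large $t$. Hence $F$ has no base. □

It remains to insert the finite languages. Let
$$\Phi=\{F\mid F\text{ is linked with some }H\text{ such that }U_H\text{ is finite}\}.$$
This is a $\Sigma^0_2$ set. So there are uniformly r.e. sets $Y_F$ such that $F\in\Phi$ iff $Y_F$ is finite.

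**Definition of $\psi$ and $d$**

1. Enumerate without repetition the pairs $(F,t)$ with $t\le\mathrm{card}(Y_F)+1$; every $t$ qualifies if $Y_F$ is infinite. Identify the $i$-th pair with the index $i$.
2. The sample of $(F,t)$ is $F$.
3. The index $(F,t)$ enumerates $F$. If and when $Y_F$ is seen to have at least $t$ elements, it also enumerates $U_F$.

**End of definition**

The language of $(F,0)$ is $U_F$. If $F\in\Phi$, then the language of $(F,\mathrm{card}(Y_F)+1)$ is $F$. Every $F$ is linked with itself, so Claim 7(d) gives $\mathcal L\subseteq\mathcal C_\psi$.

**Claim 8** *$d$ is a discrimination function for $\psi$.*

PROOF. Each sample lies in the language of its index. Fix an index $(F,t)$ with language $X$. Let $(G,u)$ be confusable with it and have language $X'\ne X$. Since $X\subseteq U_F$ and $X'\subseteq U_G$, the sets $F$ and $G$ are linked.

We first show that $G\in\Phi$. Suppose not. Then $X'=U_G$, and both $U_G$ and $U_F$ are infinite. By Claim 7(b), $U_F=U_G=X'\neq X$. Hence $X=F$ and $F\in\Phi$. Let $H$ be linked with $F$, with $U_H$ finite. Then $G\subseteq X=F\subseteq U_H$ and $H\subseteq U_F=U_G$. So $G\in\Phi$ after all.

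Each $G\in\Phi$ occurs in only finitely many indices. It therefore suffices to show that only finitely many $G$ are possible. This is clear if $U_F$ is finite, so let $L=U_F$ be infinite. By Claim 7(b) and (c), we need only consider those $G$ with $U_G=L$.

Let $D$ be the smallest initial part of $L$ with $B_D=L$. It exists because $F$ has a base, and $U_D=L$. Any base of $G$ is also such an initial part, so $D\subseteq G$. Let $H$ be linked with $G$, with $U_H$ finite. Then $D\subseteq G\subseteq U_H$ and $H\subseteq L=U_D$, so $H$ is linked with $D$. By Claim 7(c) there are finitely many such $H$, and $G$ is a subset of one of the corresponding finite sets $U_H$. □

This proves Theorem 3. ∎

## 6 The Number of Candidates

We show that the bound $b+1$ of Lemma 3 cannot be lowered. This remains true if the numbering is arbitrary and the bound is required only for the languages to be learned.

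**Definition 6** Let $n\in N^+$. A collection $\mathcal L$ has *ambiguity at most $n$* (written $\mathcal L\in\mathbf{Amb}_n$) if there are a numbering $\psi$ and a recursive $d$ such that, for each $L\in\mathcal L$:

1. $S_k\subseteq W_k^\psi=L$ for some $k$;
2. $\mathrm{cand}(Z,L)$ has at most $n$ elements for some finite $Z\subseteq L$.

Every $j$ with $S_j\subseteq W_j^\psi=L$ belongs to $\mathrm{cand}(Z,L)$. So Lemmas 2 and 3 give
$$\mathbf{Amb}_b\subseteq\mathbf{TxtFex}_b\subseteq\mathbf{Amb}_{b+1}\quad\text{for all }b\in N^+.\tag{2}$$

**Definition 7** [1] $\mathcal L\in\mathbf{Conserv}$ if some $\mathbf M$ $\mathbf{TxtEx}$-identifies $\mathcal L$ and satisfies $\mathbf M(\tau)=\mathbf M(\sigma)$ whenever $\sigma\subseteq\tau$, $\tau$ is from a member of $\mathcal L$, and $\mathrm{content}(\tau)\subseteq W_{\mathbf M(\sigma)}$.

**Theorem 4** *The following are equivalent.*

*(a)* $\mathcal L\in\mathbf{Conserv}$.

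*(b)* $\mathcal L\in\mathbf{Amb}_1$.

*(c) $\mathcal L\subseteq\mathcal C_\psi$ for some $\psi$ with a discrimination function under which no two distinct indices are confusable.*

PROOF. We use a fourth statement, whose equivalence with (a) is due to Kötzing and Palenta [17].

(d) Some $\mathbf M$ $\mathbf{TxtEx}$-identifies $\mathcal L$, and $L\subset W_{\mathbf M(\sigma)}$ never holds for $L\in\mathcal L$ and $\sigma$ from $L$.

(a) ⇒ (d). If $\sigma$ is from $L\in\mathcal L$ and $L\subseteq W_{\mathbf M(\sigma)}$, a conservative machine keeps the conjecture $\mathbf M(\sigma)$ on every text for $L$ extending $\sigma$. Hence $W_{\mathbf M(\sigma)}=L$.

(b) ⇒ (d). By Lemma 2, $\mathbf M_{\psi,d}$ $\mathbf{TxtEx}$-identifies $\mathcal L$. On a sequence from $L\in\mathcal L$, it conjectures either $\emptyset$ or some $W_j^\psi$ with $S_j\subseteq L$. If $L\subseteq W_j^\psi$, then $j\in\mathrm{cand}(Z,L)=\{k\}$, where $Z$ and $k$ are as in Definition 6. So $W_j^\psi=L$.

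(d) ⇒ (c). Run the construction of Lemma 3 with $b=1$. Its initial modification of $\mathbf M$ and $\mathcal L$ preserves (d). Suppose $L\in\mathcal L$ and $S\subseteq L\subseteq A$ for a record $(S,A)$ with lock $(\sigma,\{\mathbf M(\sigma)\})$. Then
$$\mathrm{content}(\sigma)\subseteq S\subseteq L\subseteq A\subseteq W_{\mathbf M(\sigma)},$$
and (d) forces $A=L$. By Claim 3, every member of $\mathcal L$ is therefore the body of a record. Assign indices to the records only. By Claim 1(b), no two distinct indices are confusable.

(c) ⇒ (b). Take $Z=S_k$, where $W_k^\psi=L$.

(c) ⇒ (a). Let $c$ be as in Lemma 2. On input $\sigma$ of length $n$, find the largest $m\le n$ for which some $j\le n$ satisfies
$$S_j\subseteq\mathrm{content}(\sigma[m])\subseteq W^\psi_{j,n}.$$
For this $m$ the index $j$ is unique, since two such indices would be confusable. Output $c(j)$. If there is no such $m$, or if $\mathrm{content}(\sigma)=\emptyset$, output instead a fixed grammar for $\emptyset$.

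Along a text, once $m$ is defined it stays defined and never decreases. The default grammar is given up only after a number has appeared. Suppose $i$ is selected at some point and $j\ne i$ is selected later. Then $S_i\subseteq W_j^\psi$, and so $S_j\not\subseteq W_i^\psi$. Since $S_j$ has appeared in the input, the input is no longer contained in $W_i^\psi$. Thus the machine is conservative.

The machine identifies $\emptyset$. Let $T$ be a text for a nonempty $W_k^\psi$, and choose $m_0$ with $S_k\subseteq\mathrm{content}(T[m_0])$. On $T[n]$ with $n$ large, we have $m\ge m_0$. The selected index is then confusable with $k$, so it is $k$. ∎

**Theorem 5** $\mathbf{Amb}_b\subset\mathbf{TxtFex}_b\subset\mathbf{Amb}_{b+1}$ *for every* $b\in N^+$.

PROOF. By (2), only strictness has to be shown. Let $\mathcal K_1=\{N\}$. For $n\ge2$, use (1) to choose $\mathcal K_n\in\mathbf{TxtFex}_n-\mathbf{TxtFex}_{n-1}$. Adding or removing $\emptyset$ does not affect identifiability, so assume $\emptyset\notin\mathcal K_n$. Put
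$$L^{(e)}=\{\langle e,x,y\rangle\mid x\in L,\ y\in N\},\qquad \mathcal K_n^{(e)}=\{L^{(e)}\mid L\in\mathcal K_n\}.$$
The members of $\mathcal K_n^{(e)}$ are infinite subsets of $N^{(e)}$, and the sets $N^{(e)}$ are pairwise disjoint. Texts and grammars for $L$ and for $L^{(e)}$ can be translated into each other effectively, uniformly in $e$. Hence $\mathcal K_n^{(e)}$ belongs to the same classes $\mathbf{TxtFex}_m$ as $\mathcal K_n$.

By Lemma 3(b), $\mathcal K_{b+1}^{(0)}\in\mathbf{Amb}_{b+1}$. This collection is not in $\mathbf{TxtFex}_b$, so the second inclusion is strict.

For the first inclusion, list effectively all pairs $(\psi,d)$ consisting of a numbering and a partial recursive function. For the $e$-th pair, search for a nonempty finite $F\subseteq N^{(e)}$ and $b$ distinct indices $j$, each with $d(j)$ defined and
$$D_{d(j)}\subseteq F\subset W_j^\psi .$$
This is an r.e. condition. If the search succeeds, let $F_e$ be the first $F$ found. Let $\mathcal L$ consist of the members of all the $\mathcal K_b^{(e)}$, together with all the $F_e$ that are defined.

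A machine can read $e$ off the first number in its input $\sigma$. If the $e$-th search succeeds within $|\sigma|$ steps and $\mathrm{content}(\sigma)=F_e$, it outputs a canonical grammar for $F_e$. Otherwise it follows the learner for $\mathcal K_b^{(e)}$. On a text for an infinite language, the first alternative occurs only finitely often. So $\mathcal L\in\mathbf{TxtFex}_b$.

Suppose the $e$-th pair witnesses $\mathcal L\in\mathbf{Amb}_b$.

*Case 1: $F_e$ is defined.* For every $Z\subseteq F_e$, the set $\mathrm{cand}(Z,F_e)$ contains the $b$ indices found by the search, none of which is an index of $F_e$. It also contains an index of $F_e$. So it has at least $b+1$ elements, a contradiction.

*Case 2: $F_e$ is undefined.* Then each $L\in\mathcal K_b^{(e)}$ has at most $b-1$ indices $j$ with $S_j\subseteq W_j^\psi=L$. Otherwise the union of $b$ such samples, together with one element of $L$, would make the search succeed. For $b=1$ this contradicts clause 1 of Definition 6. For $b>1$, Lemma 2 gives $\mathcal K_b^{(e)}\in\mathbf{TxtFex}_{b-1}$, again a contradiction. ∎

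Theorem 1(c) counts the candidates for a finite language after all its elements have been taken into account. The number of indices confusable with a given index, by contrast, admits no recursive bound.

**Proposition 1** *There is an $\mathcal L\in\mathbf{TxtEx}$ with the following property. Whenever $\mathcal L\subseteq\mathcal C_\psi$, $d$ is a discrimination function for $\psi$, and $h$ is recursive, some index $j$ is confusable with more than $h(j)$ indices of other languages.*

PROOF. List all triples $(\psi,d,h)$ with $d$ and $h$ partial recursive. For the $e$-th triple, search for an index $j$, with $d(j)$ and $h(j)$ defined, and for $h(j)+1$ distinct nonempty finite sets $F\subseteq N^{(e)}$ satisfying $D_{d(j)}\subseteq F\subset W_j^\psi$. Let $\mathcal L$ contain every $N^{(e)}$ and, for each $e$, the first such group of finite sets found, if any.

To identify $\mathcal L$, read $e$ off the input $\sigma$. Output a canonical grammar for $\mathrm{content}(\sigma)$ if this set belongs to a group found by the $e$-th search within $|\sigma|$ steps. Otherwise output a fixed grammar for $N^{(e)}$.

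If the $e$-th triple is as in the statement, then its search succeeds, because an index of $N^{(e)}$ qualifies. Each of the $h(j)+1$ sets found has a $\psi$-index, and that index is confusable with $j$. ∎

## 7 Summary

One discrimination condition characterizes explanatory, vacillatory and behaviorally correct identification from positive data. The criteria differ only in the number of indices that a language may have:
$$\mathbf{TxtEx}=\mathbf{Ed}_1,\qquad \mathbf{TxtFex}_b=\mathbf{Ed}_b\quad(b\in N^+\cup\{*\}),\qquad \mathbf{TxtBc}=\mathbf{Ed}.$$
The first equality is the characterization by 1–1 numberings sought in [14]. Counting candidates gives a strict hierarchy that interleaves with the vacillatory one:
$$\mathbf{Conserv}=\mathbf{Amb}_1\subset\mathbf{TxtEx}\subset\mathbf{Amb}_2\subset\mathbf{TxtFex}_2\subset\mathbf{Amb}_3\subset\cdots.$$
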